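# Detection Boundaries for Average Alphas in Conditional Time-Varying Factor Models with Nearly Transitory Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Ma and Wang (2026) test the vector $\boldsymbol\delta$ of average alphas of $N$ assets over $T$ periods. Their alphas and betas have smoothness $r>3/2$, and their errors follow a linear process whose coefficients sum to $s$. Their tests need $\|\boldsymbol\delta\|_\infty^2$ of order $(\log N)/T$ or $\|\boldsymbol\delta\|_2^2$ of order $\sqrt N/T$, however small $s$ is. We study how far these orders can be lowered. We assume i.i.d. sub-Gaussian factors with nonzero mean, sub-Gaussian innovations, a cross-sectional covariance of bounded norm, and $N\le T^{8/5}$.

Uniformly in $s\in[0,1]$, the minimax sparse boundary is the first order multiplied by $s+T^{-2r/(2r+3)}$. If the coefficient paths may depend on the factors, the exact multipliers are $s+(T^{2r-1}\log N)^{-1/(2r+2)}$ for sparse alternatives and $s+(T^{2r-1}/\sqrt N)^{-1/(2r+2)}$ for dense ones. For dense alternatives with deterministic paths, we prove a lower bound with multiplier $s+T^{-2r/(2r+3)}$ and match it in part of the parameter range. The attaining tests do not need to know $s$, the filter or the covariance matrix.

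## 1 Introduction

Since Gibbons, Ross and Shanken (1989), a factor pricing model has usually been judged by testing whether its intercepts vanish. For large cross sections, Pesaran and Yamagata (2024) constructed a sum-type test. Feng et al. (2022) constructed a max-type test and showed that its rate $\sqrt{(\log N)/T}$ is optimal for serially independent errors.

When alphas and betas move over time, a natural target is the time-average alpha. Ang and Kristensen (2012) treated a fixed number of assets. Ma et al. (2020), Ma et al. (2024a) and Zhao and Wang (2026) developed spline-based tests in high dimensions. Serially dependent errors were admitted by Ma et al. (2024b) for constant coefficients, and by Feng, Ma and Wang (2026), henceforth FMW, for moving ones. All of these procedures work at the root-$T$ scale.

FMW require that the sum $s$ of the moving-average coefficients be nonzero. A small $s$ means that idiosyncratic price changes are mostly reversed, as under the bid–ask bounce of Roll (1984). Such errors almost cancel in a time average, so average alphas should become easier to detect. The tests of FMW miss this gain, because least squares betas remain noisy and their error enters the alphas through the factor premium.

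Estimating betas from returns over a horizon $h$ reduces the variance of the estimated average alpha to order $(s^2h+1/h)/T$. At long horizons, however, a moving alpha can imitate the factor. We determine where this effect stops the improvement. Under the assumptions of Section 3.1, the detection boundaries have the following orders.

| | Sparse: $T\lVert\boldsymbol\delta\rVert_\infty^2/\log N$ | Dense: $T\lVert\boldsymbol\delta\rVert_2^2/\sqrt N$ |
|---|---|---|
| Tests of FMW | $1$ | $1$ |
| Minimax, deterministic paths | $s+T^{-2r/(2r+3)}$ | at least $s+T^{-2r/(2r+3)}$ |
| Minimax, factor-dependent paths | $s+(T^{2r-1}\log N)^{-1/(2r+2)}$ | $s+(T^{2r-1}/\sqrt N)^{-1/(2r+2)}$ |

Several ingredients have precedents. With constant coefficients, the term $s$ is the classical gain from generalized least squares (Hannan, 1963). At $s=0$, cumulating such a model gives a cointegrating regression, whose slope is estimable at rate $T$ (Stock, 1987). Feng and Beran (2013) found optimal rates for a smooth trend under antipersistent errors, without a regressor. Datta and Stein (2025) characterized when a slope is consistently estimable under a smooth confounder, using local averaging and differencing. These works do not give the smoothness-dependent terms in the table, which to our knowledge are new.

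Our beta estimator is a local form of band spectrum regression (Engle, 1974) with pre-averaging weights (Jacod et al., 2009). The sum statistic omits products of nearby observations, as in Wang and Shao (2020) and Zhang, Chen and Qiu (2025). The lower bounds use the standard mixtures of Ingster and Suslina (2003). That design-dependent nuisance functions can make a problem harder is familiar from Robins and Ritov (1997).

We make three contributions. First, we prove lower bounds for all tests. They use constant betas and a known Gaussian error law, so the obstruction comes from the movement of the alphas alone. Second, we give tests that attain three of the four bounds simultaneously for all $s$. Third, we show that for small $s$, letting alphas respond to past factor returns makes sparse detection polynomially harder.

Section 2 defines the tests, Section 3 states the results, and Section 4 lists what remains open. The proofs are in Section 5.

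## 2 Test procedures

We observe factors $\mathbf f_t\in\mathbb R^d$, with $d$ fixed, and returns
$$
R_{it}=\alpha_i(t/T)+\boldsymbol\beta_i(t/T)^\top\mathbf f_t+e_{it},\qquad i\le N,\ t\le T.
$$
Let $\delta_i=T^{-1}\sum_t\alpha_i(t/T)$. The null hypothesis is $\boldsymbol\delta=\mathbf 0$. Alternatives are measured in $\|\cdot\|_q$, with $q=2$ for the sum-type test and $q=\infty$ for the max-type test. Put
$$
\Lambda_2=\sqrt N,\qquad \epsilon_2=1/\sqrt N,\qquad \Lambda_\infty=\epsilon_\infty=\log N.
$$
An unmarked norm is Euclidean or spectral. We write $\mathbf R_i$ and $\mathbf e_i$ for the time series of asset $i$. Weight sequences are extended by zero to $\mathbb Z$, and $\Delta u_t=u_t-u_{t-1}$.

Both tests use a longest horizon $h_*$, specified in Section 3, and the window length
$$
H=\big\lfloor(\epsilon_qT^{2r-1}/h_*)^{1/(2r)}\big\rfloor .
$$
Split $\{1,\dots,T\}$ into consecutive windows $J$ with $H\le|J|<2H$. For $t\in J$ let $x_t=(t-\min J+1)/|J|$. Each window has two segments: segment 1, where $x_t\in[1/5,2/5]$, and segment 2, where $x_t\in[3/5,4/5]$. Let $p=\lceil r\rceil-1$ and $\mathbf B(x)=(1,x,\dots,x^p)^\top$.

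Fix a window $J$, a segment $k$ and an integer $h\in[2,h_*]$.

*Averaging weights.* Let $w(x)=(1/10-|x-(4k-1)/10|)_+$. For $t\in J$ define
$$
\phi_t=w(x_t)\mathbf B(x_t)^\top\Big\{\sum_{t'\in J}w(x_{t'})\mathbf B(x_{t'})\mathbf B(x_{t'})^\top\Big\}^{-1}\sum_{t'\in J}\mathbf B(x_{t'}).
$$
These weights are supported on segment $k$. The matrix in braces, divided by $|J|$, has a positive definite limit. Hence
$$
\sum_{t\in J}(\phi_t-1)\mathbf B(x_t)=\mathbf 0,\qquad |\phi_t|\le C,\qquad|\Delta\phi_t|\le C/H. \tag{1}
$$

*Band-pass filters.* Let $w_0(x)=\min(x,1-x)_+$, and normalize the sequence
$$
\sum_{l=0}^{p+1}(-1)^l\binom{p+1}{l}w_0(t/h-l),\qquad t=1,\dots,(p+2)h,
$$
to unit norm. Place side by side as many translates $\boldsymbol\psi_1,\dots,\boldsymbol\psi_K$ as fit in the segment, so that $K\asymp H/h$. Each is a difference of order $p+1$ and annihilates polynomials of degree $p$. The matrix $\boldsymbol\Psi$ with these columns satisfies, for every $\mathbf v$,
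$$
\boldsymbol\Psi^\top\boldsymbol\Psi=\mathbf I,\qquad|\psi_{jt}|\le Ch^{-1/2},\qquad\|\Delta\boldsymbol\Psi\mathbf v\|\le C\|\mathbf v\|/h. \tag{2}
$$

*Estimator.* Let $\mathbf Z$ have rows $\{\mathbf B(x_t)\otimes\mathbf f_t\}^\top$ for $t\in J$ and zero rows elsewhere. Let $\boldsymbol\Xi=\boldsymbol\Psi^\top\mathbf Z$, which has $p'=(p+1)d$ columns. Regress filtered returns on filtered factors, and then sum over windows:
$$
\widehat{\boldsymbol\lambda}_i=(\boldsymbol\Xi^\top\boldsymbol\Xi)^{-1}\boldsymbol\Xi^\top\boldsymbol\Psi^\top\mathbf R_i,\qquad
\widehat\delta_i^{(k)}(h)=\frac1T\sum_J\boldsymbol\phi^\top(\mathbf R_i-\mathbf Z\widehat{\boldsymbol\lambda}_i).
$$
A pseudoinverse is used if the matrix is singular.

*Choice of horizon.* In segment 1 of the first window, with $h=\lfloor h_*\rfloor$, compute
$$
\widehat s^{\,2}=\frac{1}{N(K-p')}\sum_{i=1}^N\|\boldsymbol\Psi^\top\mathbf R_i-\boldsymbol\Xi\widehat{\boldsymbol\lambda}_i\|^2,\qquad\widehat\kappa=\widehat s+1/h_*.
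$$
Let $\widehat h$ be the largest power of two not exceeding $\max(2,1/\widehat\kappa)$.

### 2.1 Sum-type test

For a constant $A$, the test $\varphi_{\rm SUM}$ rejects when
$$
T\,\widehat{\boldsymbol\delta}^{(1)}(\widehat h)^\top\widehat{\boldsymbol\delta}^{(2)}(\widehat h)>A\widehat\kappa\sqrt N .
$$
For each fixed $h$, the two estimators use returns at least $H/5$ periods apart, so no centering is needed.

### 2.2 Max-type test

The test $\varphi_{\rm MAX}$ rejects when
$$
T\,\|\widehat{\boldsymbol\delta}^{(1)}(\widehat h)\|_\infty^2>A\widehat\kappa\log N .
$$

## 3 Theoretical Results

### 3.1 Assumptions

Fix $r>3/2$ and $C_0\ge1$. A random vector $\mathbf X$ has *proxy* $\sigma^2$ if $\mathrm E\exp(\mathbf a^\top\mathbf X)\le\exp(\sigma^2\|\mathbf a\|^2/2)$ for all $\mathbf a$.

**Assumption 3.1 (Paths).** Each function $g$ among the $\alpha_i$ and the coordinates of the $\boldsymbol\beta_i$ satisfies $|g^{(p)}(x)-g^{(p)}(y)|\le C_0|x-y|^{r-p}$ on $[0,1]$.

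**Assumption 3.2 (Factors).** The $\mathbf f_t$ are i.i.d. with mean $\boldsymbol\mu$ and covariance $\mathbf V\succeq\mathbf I/C_0$, where $1/C_0\le\|\boldsymbol\mu\|\le C_0$. The vector $\mathbf F_t=\mathbf f_t-\boldsymbol\mu$ has proxy $C_0$.

**Assumption 3.3 (Errors).** The errors are independent of the factors, and
$$
(e_{1t},\dots,e_{Nt})^\top=\boldsymbol\Sigma^{1/2}\sum_{l\ge0}b_l\mathbf z_{t-l},\qquad |b_l|\le C_0(1\vee l)^{-5},\qquad\sum_{l\ge0}b_l=s\in[0,1].
$$
The $z_{it}$ are independent with mean zero, variance one and proxy $C_0$. Moreover, $\|\boldsymbol\Sigma\|\le C_0$ and $\operatorname{tr}\boldsymbol\Sigma\ge N/C_0$.

**Assumption 3.4 (Growth).** $3\le N\le T^{8/5}$.

**Remark 3.1.** Assumption 3.1 is the smoothness condition of FMW. After a change of sign and scale, every filter they allow satisfies Assumption 3.3 for some $C_0$. Our conditions on the factors, the tails and $\|\boldsymbol\Sigma\|$ are stronger than theirs. Our range of $N$ is wider, since their conditions force $N=o(T)$ when $\|\boldsymbol\Sigma\|$ is bounded.

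### 3.2 Detection boundaries

Fix a factor law satisfying Assumption 3.2. Let $\mathcal M_{\rm D}(s)$ be the set of models satisfying the assumptions with deterministic paths, as in FMW. Let $\mathcal M_{\rm F}(s)$ be the larger set in which the paths may be measurable functions of $\mathbf f_1,\dots,\mathbf f_T$. For ${\rm X}\in\{{\rm D},{\rm F}\}$, the risk of a test $\varphi$ is
$$
\mathcal R_{{\rm X},q}(\varphi;s,\rho)=\sup_{\mathcal M_{\rm X}(s)}\mathrm P(\varphi=1,\ \boldsymbol\delta=\mathbf 0)+\sup_{\mathcal M_{\rm X}(s)}\mathrm P(\varphi=0,\ \|\boldsymbol\delta\|_q\ge\rho).
$$
The critical horizons are
$$
h_{\rm D}=T^{2r/(2r+3)},\qquad h_{\rm F}=(\epsilon_qT^{2r-1})^{1/(2r+2)}.
$$

Fix $\gamma\in(0,1)$. Each theorem below holds under Assumptions 3.1–3.4 for all $T\ge T_0$ and all $s\in[0,1]$. The positive constants $c,C,A,T_0$ depend only on $r,d,C_0,\gamma$, and on $\nu$ where it appears.

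**Theorem 3.1.** *Let ${\rm X}\in\{{\rm D},{\rm F}\}$ and $q\in\{2,\infty\}$. If*
$$
\rho^2\le c\,(s+1/h_{\rm X})\,\Lambda_q/T,
$$
*then every test has $\mathcal R_{{\rm X},q}(\varphi;s,\rho)\ge1-\gamma$.*

*This remains true if the betas are constant and the errors are known to be $e_{it}=z_{it}-(1-s)z_{i,t-1}$ with standard normal $z_{it}$. For ${\rm X}={\rm F}$, one may also require that $\alpha_i(t/T)$ depend only on factors dated before $t$.*

For $s>0$ these errors satisfy the error assumption of FMW, so the case ${\rm X}={\rm D}$ limits every test in their model. The next two theorems give the upper bounds.

**Theorem 3.2.** *(i) With $h_*=h_{\rm F}$, we have $\mathcal R_{{\rm F},2}(\varphi_{\rm SUM};s,\rho)\le\gamma$ whenever*
$$
\rho^2\ge C(s+1/h_{\rm F})\sqrt N/T.
$$
*(ii) Suppose also that $N\le T^{2r-3-\nu}$ for a fixed $\nu>0$. With $h_*=h_{\rm D}N^{-1/(4r+6)}$, we have $\mathcal R_{{\rm D},2}(\varphi_{\rm SUM};s,\rho)\le\gamma$ whenever $\rho^2\ge C(s+1/h_*)\sqrt N/T$.*

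Part (i) settles the dense boundary for factor-dependent paths. It also settles it for deterministic paths when $s\ge1/h_{\rm F}$, where the boundary is $s\sqrt N/T$. Within its range of $N$, part (ii) matches the deterministic lower bound for all $s$ up to a factor $N^{1/(4r+6)}$.

**Theorem 3.3.** *Let ${\rm X}\in\{{\rm D},{\rm F}\}$ and $h_*=h_{\rm X}$. Then $\mathcal R_{{\rm X},\infty}(\varphi_{\rm MAX};s,\rho)\le\gamma$ whenever*
$$
\rho^2\ge C(s+1/h_{\rm X})(\log N)/T .
$$

Theorems 3.1 and 3.3 settle both sparse boundaries. For fixed $N$ and $s=0$, the smallest detectable average alpha has order
$$
T^{-(4r+3)/(4r+6)}\ \text{ for deterministic paths},\qquad T^{-(4r+1)/(4r+4)}\ \text{ for factor-dependent paths}.
$$
For $r=2$ these are $T^{-11/14}$ and $T^{-3/4}$.

**Remark 3.2.** The population least squares weight of FMW is the normalized residual from projecting the constant on their sieve regressors. The variable $\check\eta_t=1-\boldsymbol\mu^\top\mathbf V^{-1}\mathbf F_t$ has mean one and is orthogonal to $\mathbf f_t$, so it is this weight. For i.i.d. factors, the long-run covariance in their power results (their Theorems 3.2 and 3.5) is therefore
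$$
\Big(s^2+\boldsymbol\mu^\top\mathbf V^{-1}\boldsymbol\mu\sum_lb_l^2\Big)\boldsymbol\Sigma .
$$
For the errors in Theorem 3.1, the scalar factor has order one for every $s$. This gives the first row of the table. Thus their squared sparse boundary can be divided by a quantity of order $\min(1/s,T^{2r/(2r+3)})$, and by no more.

## 4 Discussion

Reversal in idiosyncratic returns permits tests of average alphas that are faster than root-$T$. The smoothness of the alpha path determines how much faster.

One boundary is not fully determined. For dense alternatives with deterministic paths and $s\ll1/h_{\rm F}$, our bounds differ when $N$ grows. In the sum test, biases from alpha paths shared by many assets add up, so closing the gap may require different horizons in different cross-sectional directions.

Our results concern rates. The tests require $r$ and a bound $C_0$, their critical values are conservative, and we have not studied them numerically. Calibration by a limit distribution and upper bounds for serially dependent factors are left open.

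## 5 Appendix

Throughout, $T$ is large and all bounds are uniform over the models considered. We use two standard facts (Vershynin, 2018, Sections 2.5–2.6). Proxies add over independent summands. If $|U|\le\|\mathbf X\|$, where $\mathbf X$ has fixed dimension and proxy $\sigma^2$, then $U-\mathrm EU$ has proxy $C\sigma^2$. We also use that a quadratic form in the $z_{it}$ has variance at most $C$ times the squared Frobenius norm of its matrix.

Let $\boldsymbol\Gamma$ be the $T\times T$ matrix with entries $\sum_lb_lb_{l+|t-t'|}$. Then $\mathbf u^\top\boldsymbol\Gamma\mathbf u=\|\sum_lb_lu_{\cdot+l}\|^2$. Since $\|u_{\cdot+l}-\mathbf u\|\le l\|\Delta\mathbf u\|$ and $\sum_ll|b_l|\le C$,
$$
\big|(\mathbf u^\top\boldsymbol\Gamma\mathbf u)^{1/2}-s\|\mathbf u\|\big|\le C\|\Delta\mathbf u\|. \tag{3}
$$

### 5.1 Auxiliary lemmas

Lemmas 5.1–5.4 apply to each of the four settings in Theorems 3.2 and 3.3. Write $\kappa=s+1/h_*$. In the two deterministic settings, $h_*^{2r+3}=(\epsilon_q\wedge1)T^{2r}$.

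**Lemma 5.1 (Tuning).** *For some $c>0$,*
$$
T^c\le h_*\le h_{\rm D},\qquad T^ch_*\le H\le T/2,\qquad (H/T)^{2r}\le\frac{\epsilon_q}{Th_*}\le h_*^{-2}.
$$
*If $q=2$, then also $\sqrt N\,h_*^2\le CH^4$.*

*Proof.* We have $(H/h_*)^{2r}\asymp\epsilon_qT^{2r-1}h_*^{-2r-1}$. If $h_*=h_{\rm F}$, the right side equals $h_{\rm F}\ge T^{(2r-9/5)/(2r+2)}$. In the deterministic settings it is at least $h_*^2/T$. This equals $T^{(2r-3)/(2r+3)}$ for $q=\infty$ and $(T^{2r-3}/N)^{1/(2r+3)}$ for $q=2$. The lower bounds on $h_*$ and $H$ follow.

The remaining displayed inequalities follow from the definition of $H$, from $\epsilon_q\le2\log T$, and from $(2r-1)/(2r+2)<2r/(2r+3)$.

Now let $q=2$. If $h_*=h_{\rm F}$, then
$$
H^4/h_*^2\asymp(T^{2r-1}/\sqrt N)^{1/r}\ge\sqrt N,
$$
because $N^{(r+1)/2}\le T^{4(r+1)/5}\le T^{2r-1}$. In the deterministic setting, $H^4/h_*^2\ge h_*^2\ge T\ge\sqrt N$. ∎

Since $\boldsymbol\psi_j$ annihilates polynomials, the rows of $\boldsymbol\Xi$ are the transposes of
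$$
\boldsymbol\xi_j=\sum_t\psi_{jt}\mathbf B(x_t)\otimes\mathbf F_t .
$$
Put $\mathbf G=\boldsymbol\Xi^\top\boldsymbol\Xi/K$, $\mathbf m=\mathbf Z^\top\boldsymbol\phi$ and $M_j=\max_{t'}\|\sum_{t\le t'}\psi_{jt}\mathbf F_t\|$.

**Lemma 5.2 (Design).** *There is an event $\mathcal E$, determined by the factors and with $\mathrm P(\mathcal E)\to1$, on which for all $J,k,h$,*
$$
c\mathbf I\preceq\mathbf G\preceq C\mathbf I,\quad\sum_jM_j^2\le CK,\quad\sum_{t\in J}\|\mathbf f_t\|\le CH,\quad\|\mathbf m-\mathrm E\mathbf m\|\le C\sqrt{H\log T}.
$$

*Proof.* We have $\mathrm E\mathbf G=K^{-1}\sum_{j,t}\psi_{jt}^2\,\mathbf B(x_t)\mathbf B(x_t)^\top\otimes\mathbf V$. This is a Riemann sum with mesh $O(1/K)$ for the average of $\mathbf B\mathbf B^\top\otimes\mathbf V$ over the segment. That average is positive definite.

The pairs $(\boldsymbol\xi_j,M_j)$ are independent over $j$. They have bounded moments of every order, by Doob's inequality in the case of $M_j$. By Lemma 5.1, $K$ and $H$ exceed a positive power of $T$. Rosenthal's inequality with a large enough moment therefore shows that each of the first three bounds fails with probability $O(T^{-3})$.

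The same holds for the fourth bound, since $\mathbf m-\mathrm E\mathbf m$ has proxy $CH$. A union bound over at most $2T^2$ triples $(J,k,h)$ finishes the proof. ∎

In each window set $\mathbf v=\boldsymbol\Xi(\boldsymbol\Xi^\top\boldsymbol\Xi)^{-1}\mathbf m$, and let $\mathbf u=\sum_J(\boldsymbol\phi-\boldsymbol\Psi\mathbf v)$. Then $\widehat\delta_i^{(k)}(h)=\mathbf u^\top\mathbf R_i/T$. Write
$$
\widehat{\boldsymbol\delta}^{(k)}(h)=\boldsymbol\delta+\mathbf g+\boldsymbol\zeta,\qquad\zeta_i=\mathbf u^\top\mathbf e_i/T,
$$
where the bias $\mathbf g$ is a function of the factors.

On $\mathcal E$ we have $\|\mathbf m\|\le CH$, so $\|\mathbf v\|\le CH/\sqrt K$. From (1)–(3),
$$
\|\mathbf u\|^2\le CTh,\qquad\|\Delta\mathbf u\|^2\le CT/h,\qquad\mathbf u^\top\boldsymbol\Gamma\mathbf u\le CT(s^2h+1/h). \tag{4}
$$

**Lemma 5.3 (Bias).** *For every $\gamma'>0$ there is $C'$ such that, for each $k$ and each integer $h\in[2,h_*]$,*
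$$
\mathrm P\big\{\mathcal E,\ \|\mathbf g\|_q^2>C'\Lambda_q/(Th_*)\big\}\le\gamma'.
$$

*Proof.* Abbreviate $\alpha_{it}=\alpha_i(t/T)$ and $\boldsymbol\beta_{it}=\boldsymbol\beta_i(t/T)$. On a window, write $\boldsymbol\beta_{it}$ as a Taylor polynomial of degree $p$ plus a remainder $\tilde{\boldsymbol\beta}_{it}$. Since $p\ge1$, both the supremum and the total variation of the remainder on $J$ are at most $C(H/T)^r$.

The polynomial part contributes $\mathbf Z\boldsymbol\lambda_i$ to the returns on $J$, for some $\boldsymbol\lambda_i$. Thus
$$
\boldsymbol\Psi^\top\mathbf R_i=\boldsymbol\Xi\boldsymbol\lambda_i+\mathbf a_i+\mathbf a_i'+\boldsymbol\Psi^\top\mathbf e_i, \tag{5}
$$
where, because $\boldsymbol\psi_j$ annihilates polynomials,
$$
a_{ij}=\sum_t\psi_{jt}(\alpha_{it}+\boldsymbol\mu^\top\boldsymbol\beta_{it}),\qquad a_{ij}'=\sum_t\psi_{jt}\tilde{\boldsymbol\beta}_{it}^\top\mathbf F_t .
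$$
Let $a_h=\sqrt h\,(h/T)^r$. A Taylor expansion on the support of $\boldsymbol\psi_j$ bounds $a_{ij}$. Summation by parts gives $|a'_{ij}|\le CM_j(H/T)^r$. Hence
$$
|a_{ij}|\le Ca_h,\qquad\text{and on }\mathcal E,\quad\|\mathbf a_i'\|\le C\sqrt K(H/T)^r. \tag{6}
$$

On $\mathcal E$ we have $\mathbf Z^\top(\boldsymbol\phi-\boldsymbol\Psi\mathbf v)=\mathbf 0$. The window's contribution to $Tg_i$ is therefore
$$
\sum_{t\in J}(\phi_t-1)\alpha_{it}+\sum_{t\in J}\phi_t\tilde{\boldsymbol\beta}_{it}^\top\mathbf f_t-\mathbf v^\top\mathbf a_i'-\mathbf v^\top\mathbf a_i .
$$
By (1), (6) and Lemma 5.2, each of the first three terms is $O\{H(H/T)^r\}$. So, on $\mathcal E$,
$$
|g_i|\le C(H/T)^r+\Big|\frac1T\sum_J\mathbf v^\top\mathbf a_i\Big|. \tag{7}
$$

*Factor-dependent paths.* The Cauchy–Schwarz inequality gives $|\mathbf v^\top\mathbf a_i|\le CHa_h$. Also $a_h^2\le h_{\rm F}^{2r+1}T^{-2r}=\epsilon_q/(Th_{\rm F})$. With Lemma 5.1, this yields $g_i^2\le C\epsilon_q/(Th_*)$ on $\mathcal E$ for all $i$, which proves the claim.

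*Deterministic paths.* Now $\mathbf a_i$ is nonrandom, and the last sum in (7) has cancellation. Put $\mathbf S=\boldsymbol\Xi^\top\mathbf a_i/K$. Then $\|\mathbf S\|\le Ca_h\|\mathbf G\|^{1/2}$, and on $\mathcal E$ we have $\mathbf v^\top\mathbf a_i=\mathbf m^\top\mathbf G^{-1}\mathbf S$.

Fix a smooth, compactly supported function $\Upsilon$ of a symmetric matrix that equals the inverse on the set $c\mathbf I\preceq\mathbf G\preceq C\mathbf I$ of Lemma 5.2. Define
$$
U_J=(\mathrm E\mathbf m)^\top\Upsilon(\mathbf G)\,\mathbf S .
$$
On $\mathcal E$ we have $|\mathbf v^\top\mathbf a_i-U_J|\le Ca_h\sqrt{H\log T}$.

We bound $\mathrm EU_J$ by Lindeberg's replacement argument. The variable $U_J$ is a smooth odd function of $(\mathbf F_t)_{t\in J}$. A given $\mathbf F_t$ enters at most one $\boldsymbol\xi_j$, linearly and with coefficients $O(h^{-1/2})$. When $\mathbf G$ is in the support of $\Upsilon$, we have $\|\boldsymbol\xi_j\|\le C\sqrt K$ and $\|\mathbf S\|\le Ca_h$. There the derivatives with respect to $\mathbf F_t$ satisfy
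$$
\partial\mathbf G=O(H^{-1/2}),\quad\partial^2\mathbf G=O(H^{-1}),\quad\partial^3\mathbf G=0,\quad\partial\mathbf S=O(a_hH^{-1/2}),\quad\partial^2\mathbf S=0 .
$$
Since $\|\mathrm E\mathbf m\|\le CH$, the third derivatives of $U_J$ in $\mathbf F_t$ are $O(a_hH^{-1/2})$ everywhere.

Replace $\mathbf F_t$ by $-\mathbf F_t$, one date at a time. These vectors have the same first two moments and are independent of the other dates. By Taylor's theorem, each replacement changes the expectation by $O(a_hH^{-1/2})$. All the replacements together change its sign. Therefore $|\mathrm EU_J|\le Ca_h\sqrt H$.

Since $H\ge h\log T$, we have $a_h\sqrt{H\log T}\le H(H/T)^r$. Thus (7) becomes
$$
|g_i|\le C(H/T)^r+|Y_i|\ \text{ on }\mathcal E,\qquad Y_i=\frac1T\sum_J(U_J-\mathrm EU_J).
$$
The $U_J$ are independent, $|U_J|\le CH\|\mathbf S\|$, and $\mathbf S$ has proxy $Ca_h^2/K$. So $Y_i$ has proxy
$$
\frac{C}{T^2}\cdot\frac TH\cdot\frac{H^2a_h^2}{K}\le\frac{Ch^{2r+2}}{T^{2r+1}}\le\frac{C(\epsilon_q\wedge1)}{Th_*}.
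$$
The claim follows from Lemma 5.1, with a union bound if $q=\infty$ and Markov's inequality for $\sum_iY_i^2$ if $q=2$. ∎

**Lemma 5.4 (Horizon).** *With probability tending to one, $c\kappa\le\widehat\kappa\le C\kappa$. On this event, $\widehat h$ belongs to a nonrandom set $\mathcal G\subset[2,h_*]$ of bounded cardinality, whose elements satisfy $s^2h+1/h\le C\kappa$.*

*Proof.* Condition on factors in $\mathcal E$. Let the columns of $\mathbf O$ be an orthonormal basis for the orthogonal complement of the range of $\boldsymbol\Xi$. Put $\mathbf Q=\boldsymbol\Psi\mathbf O$ and
$$
\tilde s^2=\frac{\sum_i\|\mathbf Q^\top\mathbf e_i\|^2}{N(K-p')}.
$$
By (5), (6) and Lemma 5.1, $|\widehat s-\tilde s|\le C\{a_{h_*}+(H/T)^r\}\le C/h_*$.

By (2) and (3), the square roots of the eigenvalues of $\mathbf Q^\top\boldsymbol\Gamma\mathbf Q$ lie within $C/h_*$ of $s$. The conditional mean of $\tilde s^2$ is $\operatorname{tr}(\boldsymbol\Sigma)/N$ times the average of these eigenvalues. Its conditional variance is at most
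$$
C\|\boldsymbol\Sigma\|_F^2\,\|\mathbf Q^\top\boldsymbol\Gamma\mathbf Q\|_F^2/(NK)^2\le C\kappa^4/K=o(\kappa^4).
$$
So $cs-C/h_*\le\widehat s\le C\kappa$ with probability tending to one. Together with $\widehat\kappa\ge1/h_*$, this proves the first claim.

Since $\kappa\le2$, it follows that $\widehat h$ is a power of two in $[c/\kappa,C/\kappa]\cap[2,h_*]$. Take $\mathcal G$ to be the set of these powers. ∎

The last lemma serves the lower bounds. Let $\pi(x)\propto(1-x^2)_+^4$ be a probability density. Let $P_{\mathbf 0}$ be the law of a finite vector of independent coordinates, each either standard normal or with density $\pi$. Let $P_{\boldsymbol\tau}$ be its shift by $\boldsymbol\tau$, and let $\eta(\boldsymbol\tau)$ be the sum of $|\tau_j|^5$ over the $\pi$-coordinates.

For $q=\infty$, let $\boldsymbol\omega\in\mathbb R^N$ be a uniformly chosen standard basis vector. For $q=2$, let it have independent symmetric $\pm1$ entries.

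**Lemma 5.5 (Mixtures).** *For every $\gamma'>0$ there is $c_0>0$ such that, if $\|\boldsymbol\tau\|^2\le c_0\epsilon_q$ and $\eta(\boldsymbol\tau)\le c_0$, then*
$$
\mathrm{TV}\Big(P_{\mathbf 0}^{\otimes N},\ \mathrm E_{\boldsymbol\omega}\bigotimes_{i=1}^NP_{\omega_i\boldsymbol\tau}\Big)\le\gamma' .
$$

*Proof.* Expectations are taken under the unshifted law. For a $\pi$-coordinate with shift $\tau$, we may assume $|\tau|\le1/4$. Define the truncated likelihood ratios
$$
\ell_\pm(x)=\frac{\pi(x\mp\tau)}{\pi(x)}\,\mathbf 1\{|x|\le1-|\tau|\}.
$$
The excluded set has probability $O(|\tau|^5)$, and $1-C|\tau|^5\le\mathrm E\ell_\pm\le1$. On the retained set, Taylor's theorem gives
$$
|\ell_\pm-1|\le\frac{C|\tau|}{1-|x|},\qquad|\ell_++\ell_--2|\le\frac{C\tau^2}{(1-|x|)^2}.
$$
The function $(1-|x|)^{-4}$ is $\pi$-integrable, and $\pi$ is symmetric. Hence $\mathrm E\ell_\pm^2=1+\iota$ with $|\iota|\le C\tau^2$, and $\mathrm E(\ell_++\ell_-)^2/4\le1+C\tau^4$. It follows that $\mathrm E\ell_+\ell_-\le1-\iota+C\tau^4$.

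For a normal coordinate, the untruncated ratios satisfy $\mathrm E\ell_\pm^2=e^{\tau^2}$ and $\mathrm E\ell_+\ell_-=e^{-\tau^2}$. So the products $L_\pm$ over all coordinates satisfy, for some number $I$ with $|I|\le C\|\boldsymbol\tau\|^2$,
$$
1-C\eta(\boldsymbol\tau)\le\mathrm EL_\pm\le1,\qquad\mathrm EL_\pm^2\le e^{I},\qquad\mathrm EL_+L_-\le e^{-I+C\|\boldsymbol\tau\|^4}.
$$

Let $L_\pm^{(i)}$ denote the copy for asset $i$. For $q=\infty$, put $L=N^{-1}\sum_iL_+^{(i)}$. Then $\mathrm EL\ge1-Cc_0$ and, for small $c_0$,
$$
\mathrm EL^2\le1+(N^{Cc_0}-1)/N\le1+Cc_0 .
$$
For $q=2$, put $L=\prod_i\{(L_+^{(i)}+L_-^{(i)})/2\}$. Then $\mathrm EL\ge1-CN\|\boldsymbol\tau\|^5\ge1-Cc_0$ and
$$
\mathrm EL^2\le\big(e^{C\|\boldsymbol\tau\|^4}\cosh I\big)^N\le e^{CN\|\boldsymbol\tau\|^4}\le1+Cc_0 .
$$
In both cases the measure $L\,dP_{\mathbf 0}^{\otimes N}$ is bounded above by the mixture. The distance is therefore at most $1-\mathrm EL+\mathrm E|L-1|\le C\sqrt{c_0}$. ∎

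### 5.2 Proof of Theorem 3.1

Take the Gaussian errors in the statement. Direct expansion gives
$$
\mathbf u^\top\boldsymbol\Gamma\mathbf u=s^2\|\mathbf u\|^2+(1-s)\|\Delta\mathbf u\|^2 .
$$
For a sequence with $W_0=0$, write $\Delta\mathbf W=(W_t-W_{t-1})_{t=1}^T$. Summation by parts gives $|\mathbf u^\top\Delta\mathbf W|\le\|\Delta\mathbf u\|\,\|\mathbf W\|$. Hence
$$
\|\boldsymbol\Gamma^{-1/2}\Delta\mathbf W\|^2\le2\sum_{t=1}^TW_t^2\qquad\text{if }s\le1/2. \tag{8}
$$

Let $\boldsymbol\mu^\dagger=\boldsymbol\mu/\|\boldsymbol\mu\|^2$ and $y_t=\mathbf f_t^\top\boldsymbol\mu^\dagger$. The $y_t$ are i.i.d. with mean one, and $y_t-1$ has proxy $C$.

Let $c_1$ be a small constant and put
$$
\rho_0^2=c_1\epsilon_q\max(s,1/h_{\rm X})/T .
$$
In each of three cases, we give priors on null and alternative models with $|\delta_i|\ge|\omega_i|\rho_0/2$ under the alternative. This implies $\|\boldsymbol\delta\|_q^2\ge c_1(s+1/h_{\rm X})\Lambda_q/(8T)$.

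Given the factors, the two laws of the returns will be images, under a common map, of the two laws in Lemma 5.5. It suffices to verify the conditions of that lemma, with $\gamma'=\gamma/2$, on a factor event of probability at least $1-\gamma/2$. The joint laws of factors and returns are then within total variation distance $\gamma$, and every test has risk at least $1-\gamma$.

**Case 1: $s\ge1/h_{\rm X}$.** Under the null, all coefficients vanish. Under the alternative, take $\alpha_i\equiv\omega_i\rho_0$ and $\boldsymbol\beta_i\equiv-\omega_i\rho_0\boldsymbol\mu^\dagger$. All coordinates in Lemma 5.5 are normal, and $\boldsymbol\tau=\rho_0\boldsymbol\Gamma^{-1/2}(1-y_t)_{t\le T}$.

Let $\mathbf L$ be the lower bidiagonal matrix with diagonal $1$ and subdiagonal $-(1-s)$. Since $\boldsymbol\Gamma\succeq\mathbf L\mathbf L^\top$,
$$
\operatorname{tr}\boldsymbol\Gamma^{-1}\le\|\mathbf L^{-1}\|_F^2\le\frac{T}{1-(1-s)^2}\le\frac Ts .
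$$
So $\mathrm E\|\boldsymbol\tau\|^2\le Cc_1\epsilon_q$, and Markov's inequality completes this case.

In the other two cases, $s<1/h_{\rm X}\le1/2$. Let $h=\lceil h_{\rm X}\rceil$, so that $\rho_0^2\le2c_1\epsilon_q/(Th)$. Split $\{1,\dots,T\}$ into consecutive blocks $I_j=(t_{j-1},t_j]$, $j\le n$, with lengths in $[h,2h)$.

Fix a smooth, nonzero function $\chi\ge0$ supported in $(0,1)$. Let $\chi_j(t)$ be the multiple of $\chi\{(t-t_{j-1})/|I_j|\}$ that sums to one over $I_j$. The derivative of order $l$ of $x\mapsto\sum_j\theta_j\chi_j(Tx)$ is bounded by $C\max_j|\theta_j|\,h^{-1}(T/h)^l$. Interpolating between $l=p$ and $l=p+1$, its Hölder constant is at most
$$
C\max_j|\theta_j|\;h^{-1}(T/h)^r. \tag{9}
$$

**Case 2: ${\rm X}={\rm F}$.** We let the cumulated alpha chase the cumulated factor at bounded speed. This is a discrete relative of the bounded-velocity follower of Beneš, Shepp and Witsenhausen (1980).

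Let $S_j=\sum_{t\in I_j}(y_t-1)$. Choose a constant $M\ge1$ with $\mathrm E\exp(|S_j|/\sqrt h)\le M$ for all $j$, and put $a=\log(2M)$. Starting from $Q_0=0$, let $\theta_j$ be the projection of $Q_{j-1}$ onto $[-a\sqrt h,a\sqrt h]$, and set
$$
Q_j=Q_{j-1}-\theta_j+S_j .
$$
Then $|Q_j|\le(|Q_{j-1}|-a\sqrt h)_++|S_j|$. By independence,
$$
\mathrm Ee^{|Q_j|/\sqrt h}\le M\big(1+e^{-a}\,\mathrm Ee^{|Q_{j-1}|/\sqrt h}\big).
$$
Induction bounds the left side by $2M$. Thus $\mathrm EQ_j^2\le Ch$.

Let $G(t)=\sum_j\theta_j\chi_j(t)$ and $W_t=\sum_{t'\le t}\{y_{t'}-1-G(t')\}$, so that $W_{t_j}=Q_j$. For $t\in I_j$,
$$
|W_t|\le2|Q_{j-1}|+\Big|\sum_{t_{j-1}<t'\le t}(y_{t'}-1)\Big|.
$$
Hence $\mathrm EW_t^2\le Ch$.

Under the null, all coefficients vanish. Under the alternative, take
$$
\alpha_i(x)=\omega_i\rho_0\{1+G(Tx)\},\qquad\boldsymbol\beta_i\equiv-\omega_i\rho_0\boldsymbol\mu^\dagger .
$$
On each block, the alpha depends only on factors from earlier blocks. By (9), its squared Hölder constant is at most
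$$
C\rho_0^2h^{-1}(T/h)^{2r}\le Cc_1\epsilon_qT^{2r-1}h^{-2r-2}\le Cc_1 ,
$$
so Assumption 3.1 holds for small $c_1$. Also $|T^{-1}\sum_tG(t)|\le a/\sqrt h\le1/2$, which gives $|\delta_i|\ge|\omega_i|\rho_0/2$.

The conditional mean of $\mathbf R_i$ is $-\omega_i\rho_0\Delta\mathbf W$. All coordinates are again normal, and $\boldsymbol\tau=-\rho_0\boldsymbol\Gamma^{-1/2}\Delta\mathbf W$. By (8), $\mathrm E\|\boldsymbol\tau\|^2\le C\rho_0^2Th\le Cc_1\epsilon_q$. Markov's inequality completes this case.

**Case 3: ${\rm X}={\rm D}$.** The paths may no longer follow the factor, so we hide its slow movements in a random path. Independently across assets, and independently of $\boldsymbol\omega$, the factors and the errors, draw $\theta_0,\dots,\theta_n$ i.i.d. from $\pi$. Put
$$
G(t)=c_2h^{-1/2}\sum_{j=1}^n\theta_j\chi_j(t),\qquad\alpha(x)=\delta+G(Tx)-\bar G,\qquad\boldsymbol\beta\equiv\theta_0\boldsymbol\mu^\dagger,
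$$
where a bar denotes a time average. The average alpha is exactly $\delta$. Since $h^{r+3/2}\ge T^r$, (9) gives Assumption 3.1 for a small fixed $c_2$. Take $\delta_i=0$ under the null and $\delta_i=\omega_i\rho_0$ under the alternative.

The conditional mean return is
$$
m_t(\delta,\boldsymbol\theta)=\delta+G(t)-\bar G+\theta_0y_t,
$$
which we regard as a linear function of $(\delta,\boldsymbol\theta)\in\mathbb R^{n+2}$. Now define
$$
S_j=\sum_{t\in I_j}(y_t-\bar y),\qquad W_t=\sum_{t'\le t}\Big\{y_{t'}-\bar y-\sum_jS_j\chi_j(t')\Big\}.
$$
The sequence $W$ vanishes at the end of each block. So every $S_j$ and $W_t$ is a linear form in the variables $y_{t'}-1$ whose squared coefficients sum to $O(h)$. Each therefore has proxy $Ch$.

Work on the event $\bar y\ge1/2$, whose probability tends to one. Set
$$
\tau_0=\frac{\rho_0}{\bar y},\qquad\tau_j=-\frac{\rho_0\sqrt h\,S_j}{c_2\bar y}\quad(1\le j\le n),\qquad\boldsymbol\tau'=(\tau_0,\dots,\tau_n).
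$$
Since $\sum_jS_j=0$, shifting $\boldsymbol\theta$ by a multiple of $\boldsymbol\tau'$ leaves $\bar G$ unchanged. The identity $\bar y=y_t-\sum_jS_j\chi_j(t)-\Delta W_t$ then gives
$$
m_t(\omega\rho_0,\boldsymbol\theta)=m_t(0,\boldsymbol\theta+\omega\boldsymbol\tau')-\omega(\rho_0/\bar y)\Delta W_t .
$$
Thus, given the factors, the alternative amounts to shifting $(\boldsymbol\theta,\boldsymbol\Gamma^{-1/2}\mathbf e_i)$ in the null model by $\omega_i\boldsymbol\tau$, where
$$
\boldsymbol\tau=\big(\boldsymbol\tau',\ -(\rho_0/\bar y)\boldsymbol\Gamma^{-1/2}\Delta\mathbf W\big).
$$
With expectations restricted to $\bar y\ge1/2$, (8) and $n\le T/h$ give
$$
\mathrm E\|\boldsymbol\tau\|^2\le C\rho_0^2(1+nh^2+Th)\le Cc_1\epsilon_q,
$$
$$
\mathrm E\,\eta(\boldsymbol\tau)\le C\rho_0^5\,nh^5\le C\epsilon_q^{5/2}(h/T)^{3/2}\to0 .
$$
For small $c_1$, Markov's inequality verifies both conditions of Lemma 5.5. ∎

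### 5.3 Proof of Theorem 3.2

The argument covers both parts. Put $\varrho^2=\kappa\sqrt N/T$, fix $h\in\mathcal G$, and condition on factors in $\mathcal E$. Superscripts indicate the segment. We have
$$
\begin{aligned}
\widehat{\boldsymbol\delta}^{(1)\top}\widehat{\boldsymbol\delta}^{(2)}-\|\boldsymbol\delta\|^2
={}&\boldsymbol\delta^\top(\mathbf g^{(1)}+\mathbf g^{(2)})+\mathbf g^{(1)\top}\mathbf g^{(2)}\\
&+(\boldsymbol\delta+\mathbf g^{(1)})^\top\boldsymbol\zeta^{(2)}+(\boldsymbol\delta+\mathbf g^{(2)})^\top\boldsymbol\zeta^{(1)}+\boldsymbol\zeta^{(1)\top}\boldsymbol\zeta^{(2)} .
\end{aligned}
$$
By (4) and Lemma 5.4, each $\boldsymbol\zeta^{(k)}$ is centered with covariance at most $C(\kappa/T)\mathbf I$. So the two terms linear in the noise are centered, with variances at most $C\varrho^2\max_k\|\boldsymbol\delta+\mathbf g^{(k)}\|^2$.

The supports of $\mathbf u^{(1)}$ and $\mathbf u^{(2)}$ are at least $H/5$ apart. The absolute autocovariances at such lags sum to $O(H^{-4})$. By (4) and Lemma 5.1,
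$$
|\mathrm E\,\boldsymbol\zeta^{(1)\top}\boldsymbol\zeta^{(2)}|=\frac{\operatorname{tr}\boldsymbol\Sigma}{T^2}\,|\mathbf u^{(1)\top}\boldsymbol\Gamma\mathbf u^{(2)}|\le\frac{CNh_*}{TH^4}\le\frac{C\sqrt N}{Th_*}\le C\varrho^2 .
$$
The variance bound for quadratic forms gives
$$
\operatorname{Var}(\boldsymbol\zeta^{(1)\top}\boldsymbol\zeta^{(2)})\le C\,T^{-4}\|\boldsymbol\Sigma\|_F^2\prod_{k=1}^2\mathbf u^{(k)\top}\boldsymbol\Gamma\mathbf u^{(k)}\le C\varrho^4 .
$$

Combine Chebyshev's inequality, Lemmas 5.2–5.4 and a union bound over $\mathcal G$. For some $C_1$, with probability at least $1-\gamma/2$, we have $c\kappa\le\widehat\kappa\le C\kappa$ and
$$
\big|\widehat{\boldsymbol\delta}^{(1)}(\widehat h)^\top\widehat{\boldsymbol\delta}^{(2)}(\widehat h)-\|\boldsymbol\delta\|^2\big|\le C_1(\varrho^2+\varrho\|\boldsymbol\delta\|).
$$
Take $A=C_1/c$. On this event, the test accepts if $\boldsymbol\delta=\mathbf 0$, and it rejects if $\|\boldsymbol\delta\|$ exceeds a large constant multiple of $\varrho$. Each term of the risk is therefore at most $\gamma/2$. ∎

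### 5.4 Proof of Theorem 3.3

Fix $h\in\mathcal G$ and condition on factors in $\mathcal E$. Each $\zeta_i$ is a linear form in the innovations. Its squared coefficients sum to
$$
\Sigma_{ii}\,\mathbf u^\top\boldsymbol\Gamma\mathbf u/T^2\le C\kappa/T,
$$
so $\zeta_i$ has proxy $C\kappa/T$.

Take a union bound over $i\le N$ and $h\in\mathcal G$, and apply Lemmas 5.2–5.4. For some $C_1$, with probability at least $1-\gamma/2$,
$$
c\kappa\le\widehat\kappa\le C\kappa,\qquad T\|\widehat{\boldsymbol\delta}^{(1)}(\widehat h)-\boldsymbol\delta\|_\infty^2\le C_1\kappa\log N .
$$
Take $A=C_1/c$. On this event, the test accepts if $\boldsymbol\delta=\mathbf 0$. By the triangle inequality, it rejects if $T\|\boldsymbol\delta\|_\infty^2$ exceeds a large constant multiple of $\kappa\log N$. ∎
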